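# Randomized Least-Squares Value Iteration Needs Variance Inflation Nearly Linear in the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case regret of randomized least-squares value iteration (RLSVI) in tabular Markov decision processes with $S$ states, $A$ actions and $K$ episodes. Known guarantees inflate the variance of the exploration noise by a factor of order $S$ and miss the minimax rate $\sqrt{SAK}$. Russo (2019) conjectured that the excess dependence on $S$ can be removed. We disprove this conjecture, even when the noise level is retuned and rarely visited values are clipped. If the inflation is below $S$ by a polylogarithmic factor, there is an instance of constant horizon with nearly linear regret. Above this threshold, the noise alone costs $\tilde\Omega(S\sqrt{AK})$. We also prove a matching upper bound without clipping. Thus, for a sufficiently large fixed horizon and polynomially large $K$, optimally tuned RLSVI has worst-case regret $\tilde\Theta(S\sqrt{AK})$. The proof constructs an instability in the visit counts and converts it into estimation bias through a concentration inequality for a posterior score.

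**Keywords:** randomized value functions, variance inflation, frequentist regret bounds, tabular reinforcement learning, adaptive sampling bias

## 1 Introduction

Episodic reinforcement learning models an agent that repeatedly acts in an unknown Markov decision process (MDP). The agent must try poorly understood actions without giving up too much reward. With $S$ states, $A$ actions, horizon $H$ and a large number $K$ of episodes, the minimax regret is $\tilde\Theta(H^{3/2}\sqrt{SAK})$ [3, 5].

Optimistic algorithms attain this rate by adding a bonus to each estimated reward. RLSVI [11, 12] adds independent Gaussian noise instead, with variance $\beta/(n+1)$ after $n$ visits. This is the variance of a Gaussian posterior inflated by the factor $\beta$.

Russo [13] gave the first worst-case guarantee for RLSVI, namely $\tilde O(H^3S^{3/2}\sqrt{AK})$ with $\beta$ of order $SH^3$. He conjectured that the dependence on $S$ could be made optimal, and traced one excess factor $\sqrt S$ to the transition estimates and another to the choice of $\beta$. Agrawal, Chen and Jiang [1] removed the first factor for a clipped variant. To our knowledge, it has remained open whether any choice of $\beta$ removes the second.

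We show that none does. Under the conditions of Section 4, and with $\ell=\log(2K)$, the worst-case regret behaves as follows.

- If $\beta\le S/\ell^{18}$, it is at least $K^{1-\tau}$, where $\tau>0$ is any fixed small constant (Theorem 1).
- For every $\beta$, it is $\Omega(\min\{K,\sqrt{\beta SAK}\})$ (Proposition 1).
- If $\beta\ge CSH^3\ell$, it is $O(H\sqrt{\beta SAK\ell})$ without clipping (Theorem 2).

The best achievable dependence on $(S,A,K)$ is therefore $S\sqrt{AK}$, up to logarithms.

The first statement is our main contribution. Consider a good action that leads uniformly to about $S$ states. Their independent perturbations average out, whereas a common bias in their estimates does not. If each estimate is too low by a fraction of its standard error, the action is abandoned whenever $\beta\ll S$.

The difficulty is to create such a bias in a fixed MDP. When $\beta$ is large, one standard error changes the probability of a decision by only about $\beta^{-1/2}$. We build a gadget of constant size that amplifies this small effect into a constant factor in the visit counts. We then draw the mean rewards from a prior and use the posterior score to deduce the bias. This last step requires no independence between the trajectories of different gadgets.

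## 2 Literature review

Osband et al. [11] prove a Bayesian regret bound for RLSVI with square-root dependence on $S$. Goo and Hong [6] give recent Bayesian guarantees for posterior sampling. Such results average over a prior known to the algorithm and do not control the worst instance.

Several algorithms change the form of the randomization. Xiong et al. [17] share one Gaussian seed across all states and actions and attain the minimax rate. Ishfaq et al. [8] and Tiapkin et al. [15] take a maximum over several samples. Our lower bound shows that retuning the independent noise cannot replace such a change.

The closest negative results concern bandits. Hamidi and Bayati [7] show that uninflated linear Thompson sampling can fail, using action sets that change over time. Zhang and Combes [18] exhibit failures of Thompson sampling in high-dimensional combinatorial bandits. Our instance is a fixed tabular MDP, and it defeats all inflation levels up to the threshold.

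The bias of adaptively collected means is studied in [10, 14]. Computing it by integration by parts against a prior goes back to Woodroofe [16] and Coad and Woodroofe [4]. Lemma 2 is an exponential form of that idea.

## 3 Problem setup

An MDP has a fixed initial state, rewards in $[0,1]$, and the same $A\ge2$ actions at every state. A triple $x=(h,s,a)$ has mean reward $R(x)$ and transition law $P(x)$. We write $V^\pi$ for the value of a policy $\pi$ and $V^*$ for the optimal value. If $\pi_k$ is played in episode $k$, then
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big).$$
Equivalently, the regret is the expected sum of the gaps $V^*_h(s)-Q^*_h(s,a)$ over all triples played. We write $\bar\Phi$ for the standard Gaussian upper tail.

### 3.1 Randomized least-squares value iteration

Let $n(x)$ be the number of earlier plays of $x$. The estimates $\hat R(x)$ and $\hat P(x)$ are the reward sum and the transition counts divided by $n(x)$, with $0/0=0$. All results also hold with denominator $n(x)+1$.

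**Algorithm 1 (RLSVI with noise levels $\beta_k$ and clipping thresholds $\alpha_k$).** In episode $k$:

1. Draw independent perturbations $\xi(x)\sim\mathcal N(0,\beta_k/(n(x)+1))$, and set $V_{H+1}=0$.
2. For $h=H,\dots,1$, set
$$Q(x)=\begin{cases}\hat R(x)+\hat P(x)V_{h+1}+\xi(x),&n(x)\ge\alpha_k,\\ H-h+1,&n(x)<\alpha_k,\end{cases}\qquad V_h(s)=\max_aQ(h,s,a).$$
3. Play a greedy policy $\pi_k$.

A triple in the second case is *clipped*. The original algorithm has $\alpha_k=0$.

Let $\tilde V^\pi$ be the result of the same recursion with the maximum replaced by the action of $\pi$. Then $V\ge\tilde V^\pi$, with equality for $\pi_k$. From a given starting state, let $d^\pi(x)$ be the probability of reaching $x$ under $\pi$ and $\hat P$, stopping at clipped triples. Unrolling the recursion gives
$$\tilde V^\pi-V^\pi=\sum_{x\text{ unclipped}}d^\pi(x)\big(\xi(x)+e^\pi(x)\big)+\sum_{x\text{ clipped}}d^\pi(x)\big(Q(x)-Q^\pi(x)\big),\tag{1}$$
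where $e^\pi(x)=(\hat R-R)(x)+(\hat P-P)(x)V^\pi_{h+1}$. The last sum is nonnegative.

## 4 Assumptions

Put $M=SAH$ and fix $\tau\in(0,1/4]$. The positive constants $c,C$ depend only on $\tau$ and may change between occurrences.

**Assumption 1 (Problem size).** We have $H\ge434$, $K\ge M^{C_0}$ and $S\ge\ell^{30}$, where $C_0=C_0(\tau)$ is sufficiently large.

For example, this holds for fixed $A$ and $H$, $K=\lceil S^{2C_0}\rceil$ and large $S$. If $S<\ell^{30}$, the factor $\sqrt S$ in question is already polylogarithmic. We choose $C_0$ last, so $\ell\ge C_0\log M$ exceeds every other constant.

**Assumption 2 (Tuning).** The schedules are deterministic and may depend on $S,A,H,K$. For some $\beta\ge0$ and all $k\le K$,
$$\frac{\log(2k)}{\log(2K)}\,\beta\le\beta_k\le\beta,\qquad 0\le\alpha_k\le(M\ell)^3 .$$

This covers every constant noise level and every multiple of $\log(2SAHk)$. The two assumptions imply $\beta_k\ge\beta/(2\ell)$ and $\alpha_k<M^4$.

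## 5 Lower Bounds for RLSVI

We begin with the direct cost of the noise.

**Proposition 1.** *Under Assumptions 1 and 2, some MDP has $\mathrm{Reg}(K)\ge c\min\{K,\sqrt{\beta SAK}\}$.*

The proof is in Appendix B. It leaves open the possibility that a small $\beta$ is minimax optimal, which the next result excludes.

**Theorem 1 (Inflation threshold).** *Under Assumptions 1 and 2, if $\beta\le S/\ell^{18}$, then some MDP has $\mathrm{Reg}(K)\ge K^{1-\tau}$.*

By a rescaling argument, the essential case is $\beta=S/\ell^{18}$. For this case, set
$$L=432,\quad r=18,\quad p=\tfrac14,\quad u=\ell^{-3},\quad q=\tfrac34-u,\quad G=\lfloor(S-4)/74\rfloor,$$
$$N=M^{14},\qquad \Delta=\sqrt{\beta/N},\qquad \epsilon=\ell^{-6}/\sqrt N,\qquad w=\ell^7/\sqrt N .$$

**Definition 1 (Hard instance).** There are $G$ gadgets, each with two sides, $+$ and $-$. A side consists of $r$ *gates*, one *chain* for each gate, and one *noisy chain*. There are also an initial state, a *trap*, a *sink*, and one further chain called the *highway*. Each of these objects is a single state.

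The process waits in the initial state, with zero reward, until $L+1$ steps remain. Whatever the actions, it is then at the trap with probability $K^{-\tau/2}$, and otherwise at a uniformly random gate. It continues as follows.

| State | Action | Reward | Next state |
|---|---|---|---|
| gate | 1 | $\frac12-\Delta$ | its own chain with probability $p$; its side's noisy chain with probability $u$; the chain of each opposite gate in its gadget with probability $q/r$ |
| gate | 2 | $\frac12$ | highway |
| trap | 1 | $\frac12$ | a uniformly random noisy chain |
| trap | 2 | $\frac12-\epsilon$ | highway |
| any chain | 1 | $\frac12$ | the same chain |

All other actions at these states are *wasteful*: they pay zero and lead to the sink, which pays zero forever.

On noisy chain $i$, the first reward of action 1 is replaced by a Bernoulli variable with mean $\mu_i=(1+e^{-\theta_i})^{-1}$. For gadget $j$ we take $\theta_{j,\pm}=\chi_j\pm\delta_j$, where $\delta_j\sim\mathcal N(0,w^2)$ and $\chi_j\sim\mathcal N(0,\ell^2w^2)$ are all independent. They are drawn once, before learning begins.

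**Proof sketch of Theorem 1.** A gate's decision is most sensitive to the noise on its own chain, but action 1 mostly collects data on the opposite chains. Exploration by one side therefore suppresses exploration by the other, and a small initial advantage grows exponentially.

The side that looks worse ends up with fewer samples, so negative errors are diluted less than positive ones. The average estimate over the noisy chains falls below $\frac12-4\epsilon$, although the true average is close to $\frac12$. The averaged perturbation is too small to compensate, and RLSVI abandons the optimal action at the trap. Appendix C gives the full proof.

### 5.1 Amplification and bias

Let $m_g$ be the number of earlier plays of action 1 at gate $g$, and put $k_1=\lceil K^{\tau/4}\rceil$. The *strong* side of a gadget is the one whose noisy chain has the larger mean, and the other side is *weak*.

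**Lemma 1 (Amplification).** *On the event $\mathcal E$ of Appendix C.2, which has probability at least $3/4$, the following holds for all $k\ge k_1$. Every gate satisfies $cN\ell\le m_g\le CN\ell$. In each gadget with $|\delta_j|\ge3w/\ell$, we have $m_g\ge2m_{g'}$ for every strong gate $g$ and weak gate $g'$.*

Let $n_i$ and $\hat\mu_i$ be the number and the average of the Bernoulli rewards observed on noisy chain $i$. Let $U_0$ be the negative log-density of $\theta$.

**Lemma 2 (Bias).** *For any learning algorithm, with probability at least $1-1/K$, in every episode in which all $n_i\ge1$,*
$$\sum_i(\hat\mu_i-\mu_i)\le\sum_i\frac{\partial_iU_0(\theta)}{n_i}+2\Big(\ell\sum_i\frac{n_i+w^{-2}}{n_i^2}\Big)^{1/2}.$$

The first term on the right is negative when larger means receive sufficiently more samples. Gadgets with nearly equal means contribute little to it, so we never need to analyze which of their sides wins.

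## 6 Frequentist Regret Bound

**Theorem 2.** *There are absolute constants $C_1,C$ such that the following holds. If $K\ge SAH$, $\alpha_k=0$ and $\beta_k=\beta\ge C_1SH^3\ell$, then every MDP satisfies*
$$\mathrm{Reg}(K)\le C\sqrt{\beta\ell}\,\big(H\sqrt{SAK}+H^3S^2A\ell^2\big).$$

Thus the leading term of [1] holds without clipping. The proof, in Appendix D, combines three known tools: Russo's optimism argument [13], a Bernstein comparison of transitions as in [3], and the saturation argument of Agrawal and Goyal [2]. We apply the last in expectation, as Jaiswal et al. [9] do for generalized linear bandits.

## 7 Examples

### 7.1 The original algorithm

**Corollary 1.** *Under Assumption 1 with $\tau=1/4$,*
$$c\,\frac{S\sqrt{AK}}{\ell^9}\le\inf_{\text{tunings}}\ \sup_{\text{MDPs}}\ \mathrm{Reg}(K)\le C H^{5/2}S\sqrt{AK}\,\ell ,$$
*where the infimum is over tunings satisfying Assumption 2. The same bounds hold if it is restricted to $\alpha_k=0$.*

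*Proof.* If $\beta\le S/\ell^{18}$, apply Theorem 1 and $K^{3/4}\ge S\sqrt{AK}$. Otherwise apply Proposition 1. For the upper bound, take $\beta=C_1SH^3\ell$ in Theorem 2, whose second term is of lower order under Assumption 1. ∎

Of the two excess factors $\sqrt S$ in [13], exactly one can be removed.

### 7.2 The clipped algorithm

The variant in [1] clips at a threshold of order $SH^3$ times logarithmic factors. Corollary 1 shows that its regret bound is tight in $S$, $A$ and $K$, up to logarithms, even after retuning the noise and the threshold within Assumption 2. Together with [17], this gives a polynomial separation between independent and shared perturbations.

## 8 Conclusion

RLSVI needs variance inflation of order $S$, up to logarithms, to avoid nearly linear worst-case regret. This inflation costs a factor $\sqrt S$ relative to the minimax rate. The failure below the threshold comes from a bias that the algorithm's own sampling creates, and optimistic treatment of rarely visited triples does not prevent it.

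**Future directions.** We have not determined the optimal dependence on $H$, nor optimized the horizon $434$, the exponent $C_0$ or the logarithmic factors. Data-dependent noise levels and schedules outside Assumption 2 also remain to be studied.

## Appendix A: Table of Notation

Counts refer to the start of the current episode $k$. In estimates, $a\pm b$ denotes a number in $[a-b,a+b]$.

| Symbol | Meaning |
|---|---|
| $V_0=(L+1)/2$ | value of action 2 at a gate |
| $\Delta_g=\Delta-u(\mu_i-\frac12)$ | gap of action 1 at gate $g$, where $i$ is its side's noisy chain |
| $\omega\ge1/M$ | probability of visiting a given gate |
| $T=\omega(k-1)$ | expected number of earlier visits to a gate |
| $\bar m_g,\ \bar m_{-g}$ | average of the counts $m$ on the side of $g$ and on the opposite side |
| $t_1,t_2$ | counts of actions 1 and 2 at the trap |
| $\sigma=C\ell/\sqrt\beta$ | bound on estimation error relative to the noise |
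| $\gamma=\ell^2/\sqrt\beta,\ \eta=\ell^3/\sqrt\beta$ | tolerance and initial advantage in Lemma 1 |
| $\nu=N/\ell^2$ | order of the counts $n_i$ after episode $k_1$ |

## Appendix B: Proof of Proposition 1

Let the state at step $H$ be uniform on all $S$ states, whatever the earlier actions. At that step, action 1 pays $D=\min\{1/2,\sqrt{\beta SA/(10K)}\}$. All other rewards are zero.

Fix $k\ge K/2$, so that $\beta_k\ge\beta/2$. With probability at least $1/2$, the final state has been visited at most $2K/S$ times. Some action $a\ne1$ there has $n+1\le5K/(SA)$. This action is either clipped or has noise with standard deviation at least $D$. Its $Q$-value therefore exceeds $D$ with probability at least $\bar\Phi(1)$. Independently, action 1 is either clipped or has $Q\le D$ with probability at least $1/2$.

Hence, with probability at least $1/30$, the episode ends with a suboptimal action or a clipped action 1. The latter happens at most $M^5$ times. Thus $\mathrm{Reg}(K)\ge D(K/60-M^5)\ge cDK$. ∎

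## Appendix C: Proof of Theorem 1

### C.1 Reduction to one noise level

Suppose first that $\beta<K^{-\tau/2}$. Use a single state at step $H$, where action 1 has a Bernoulli reward with mean $\lambda=M^{-5}$ and all other actions pay $\lambda/2$. If $\beta=0$, label the actions so that action 1 is not the first one played.

With probability at least $0.9$, the first $2M^4$ rewards of action 1 are zero and all perturbations are smaller than $\lambda/8$ in absolute value. For $\beta>0$, until another action is tried, each episode in which action 1 is unclipped with estimate zero tries one with probability at least $1/2$. Afterwards, that action has $Q>\lambda/8$, so action 1 is played only when clipped. With probability at least $1/2$, action 1 is thus played fewer than $2M^4$ times. The regret is at least $cK\lambda\ge K^{1-\tau}$.

Now let $K^{-\tau/2}\le\beta\le S/\ell^{18}$, and put $\kappa^2=\beta\ell^{18}/S$. Running RLSVI with rewards multiplied by $\kappa$ is equivalent to running it on the original rewards, with noise levels $\beta_k/\kappa^2$ and clipped values $(H-h+1)/\kappa$. It therefore suffices to prove
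$$\mathrm{Reg}(K)\ge cM^{-8}K^{1-\tau/2}\tag{2}$$
for $\beta=S/\ell^{18}$ and any fixed clipped values of at least $H-h+1$. Indeed, multiplying (2) by $\kappa\ge K^{-\tau/4}/\sqrt S$ gives at least $K^{1-\tau}$.

From now on $\beta=S/\ell^{18}\ge\ell^{12}$, and we use Definition 1.

### C.2 The good event

Let $\mathcal E$ be the event that the following hold in all episodes.

- **(E1)** We have $\max_i|\theta_i|\le C\ell^{8.5}/\sqrt N$, $\sum_j|\delta_j|\ge Gw/2$ and $\sum_j|\chi_j|\le G\ell w$. The average $\bar\mu$ of the $\mu_i$ satisfies $|\bar\mu-\frac12|\le\epsilon/2$.
- **(E2)** We have $|\hat R-R|+\|\hat P-P\|_1\le C\sqrt{\ell/(n+1)}$ at all triples in the last $L+1$ steps, except action 1 at the trap.
- **(E3)** Every perturbation, and the variable $X_1$ at the trap defined below, is within $C\sqrt\ell$ conditional standard deviations of its conditional mean.
- **(E4)** For each of the at most $M^3$ adapted sequences $Y_k\in[0,3]$ used below, with conditional means $\bar Y_k$, and every interval $I$ of episodes,
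$$\sum_IY_k=(1\pm1/M)\sum_I\bar Y_k\pm M^2.$$
- **(E5)** The trap is not visited before episode $k_1$, and the conclusion of Lemma 2 holds.

Gaussian tails and Chebyshev's inequality give (E1), since $\mathbb E\bar\mu=\frac12$ and $\mathrm{Var}(\bar\mu)/\epsilon^2\le C\ell^{28}/G$. Hoeffding's inequality gives (E2), because these triples have at most 20 successors. Gaussian tails give (E3).

For (E4), use the conditional bound $\mathbb E\,e^{t(Y_k-\bar Y_k)}\le e^{3t^2\bar Y_k}$ with $t=\pm1/(3M)$. Each sequence and interval fails with probability at most $2e^{-M/3}$, and $M\ge\ell^{30}$. Finally, an early visit to the trap has probability at most $K^{-\tau/4}$. Hence $\mathbb P(\mathcal E)\ge3/4$.

All conditional means below are taken under the original law, given $\theta$ and the past. We then argue pathwise on $\mathcal E$. By (E1), $\Delta_g\in[\Delta/2,2\Delta]$ and $\mu_i\in[0.4,0.6]$.

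At a gate or the trap, the two *clean* policies take action 1 or 2 and then always take action 1. Let $X_1,X_2$ be their values $\tilde V^\pi$, which are conditionally Gaussian. Except for $X_1$ at the trap, each involves a bounded number of triples. For these, (E2) and Cauchy–Schwarz give
$$\Big|\sum_{x\text{ unclipped}} d^\pi(x)e^\pi(x)\Big|\le C\sqrt{\ell/\beta_k}\;\mathrm{sd}(\tilde V^\pi)\le\sigma\,\mathrm{sd}(\tilde V^\pi).\tag{3}$$

### C.3 Removing clipped and wasteful actions

Call an episode *irregular* if $\pi_k$, started from the gate or trap visited, reaches a triple with count below $M^5$ with positive true probability. Otherwise call it *regular*.

**Lemma 3.** *On $\mathcal E$, at most $2M^7$ episodes are irregular. From episode $k_0=M^9$ on, all triples used by clean policies at gates have count at least $M^4$. In each regular episode $k\ge k_0$, the policy takes action 1 on every chain it can reach, and at a gate it takes the action $a\in\{1,2\}$ with the larger $X_a$.*

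*Proof.* At most $M^6$ episodes play a triple with count below $M^5$. Given the perturbations and the gate or trap visited, an irregular episode does so with probability at least $1/M$. The first claim follows from (E4).

In a regular episode, (1), (E2) and (E3) give
$$|V-V^{\pi_k}|\le C\sqrt{\beta\ell}\,M^{-5/2}<\epsilon_0:=\ell^{-4}\sqrt\beta\,M^{-2}\tag{4}$$
at every state that $\pi_k$ can reach from the gate or trap. In particular, a wasteful action chosen at such a state has $Q\le0.1$.

Suppose the clean policy $a$ at gate $g$ can reach a triple with count below $M^4$. The first such triple $x$ on a path has $d^\pi(x)\ge cu$, by (E2).

- If $x$ is unclipped, then $\mathrm{sd}(X_a)\ge cu\sqrt{\beta_k}M^{-2}\ge2(\epsilon_0+2\Delta)$.
- If $x$ is clipped, its term in (1) is at least $cu\ge\epsilon_0+2\Delta$.

In both cases, (3) shows that $X_a\ge V_0+\epsilon_0$ with conditional probability at least $\bar\Phi(1)$. The optimal value at $g$ is $V_0$, so by (4) a visit to $g$ with this property is irregular. If this situation lasted until $k_0$, then (E4) would give $c\omega M^9>2M^7$ irregular episodes. This proves the second claim.

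After $k_0$, identity (1) shows that action 1 has $Q\ge0.3$ at every gate and chain. Regular episodes therefore avoid wasteful actions at these states. At a gate, the chosen action $a$ has $Q=X_a$, while the other clean action $a'$ has $Q\ge X_{a'}$. Hence $X_a\ge X_{a'}$, and ties have probability zero. ∎

### C.4 Counts and variances

For $k\ge k_0$, let $J_g$ indicate that gate $g$ is visited and $X_1>X_2$. By Lemma 3, $J_g$ is the increment of $m_g$ in every regular episode. Write $\beta_kv_g$ for the conditional variance of $X_1-X_2$. The two clean policies use disjoint triples, so (3) gives
$$\bar J_g=\omega\,\bar\Phi(z_g\pm2\sigma),\qquad z_g=\frac{\Delta_g}{\sqrt{\beta_kv_g}},\qquad v_g\ge\frac1{m_g+1}.\tag{5}$$
Thus $\bar J_g\le0.55\,\omega$ always, and $\bar J_g\ge c\omega$ while $m_g\le N/\ell$. By (E4),
$$\min\{N/\ell,\ cT-CM^9\}\le m_g\le0.6\,T+CM^9.\tag{6}$$

Suppose $T\ge M^{11}$. Then every gate has $cM^{11}\le m_g\le0.61T$. Each triple of action 1 on a chain has count within $2M^9$ of the number of entries into that chain. Applying (E4) to visits and transitions gives the following counts, up to factors $1\pm C/M$:

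- $T-m_g$ for action 2 at gate $g$;
- $y_g:=pm_g+q\bar m_{-g}$ on the chain of $g$;
- $ur\bar m_g+t_1/(2G)$ on the noisy chain of its side.

The empirical transitions of the clean policies have the same relative accuracy. Let $n_{\rm hw}$ be the number of entries into the highway. By (1), $v_g=(1\pm C/M)F_g(m)$, where
$$F_g(m)=\frac1{m_g}+\frac1{T-m_g}+\frac L{n_{\rm hw}}+\frac{Lp^2}{y_g}+\frac{Lq^2}{r^2}\sum_{f\text{ opposite }g}\frac1{y_f}+\frac{Lu^2}{ur\bar m_g+t_1/(2G)}.\tag{7}$$
Each term is at most $C/m_g$, so
$$z_g^2\ge c\,m_g/N.\tag{8}$$
Once $m_g\ge CN\ell$, we have $\bar J_g\le K^{-2}$. By (E4) and Lemma 3, $m_g\le CN\ell$ throughout, with a larger constant. Together with (6), this shows that all gate counts are within a factor $C\ell^2$ of each other when $T\ge M^{11}$.

Finally, $\beta_k\ge c\beta$ on $[k_1/2,k_1]$. Suppose that $m_g\le c'N\ell$ at episode $k_1$, for a small constant $c'$. Then (5) gives $\bar J_g\ge\omega K^{-\tau/8}$ on this interval. By (E4), $m_g\ge cK^{\tau/8}/M>N\ell$, a contradiction. This proves the first assertion of Lemma 1.

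### C.5 Proof of the second assertion of Lemma 1

Fix a gadget with $|\delta_j|\ge3w/\ell$. Below, $g$ is a strong gate and $g'$ is a weak gate. The logistic function has slope at least $1/5$ on the range in (E1), so
$$\Delta_{g'}-\Delta_g\ge2u|\delta_j|/5\ge\eta\Delta.\tag{9}$$

**Step 1: the side that has played more has the larger variance.** Consider a count vector in which $g$ has the smallest count on its side and $g'$ has the largest count on its side. Assume that $m_{g'}\le m_g\le3m_{g'}$, and that all counts are at most $0.7T$ and within a factor $C\ell^2$ of each other. We claim that
$$F_g-F_{g'}\ge\frac{m_g-m_{g'}}{3m_{g'}^2}.\tag{10}$$

Put $\lambda=1-\bar m_{g'}/\bar m_g$, so that $\lambda\ge1-m_{g'}/m_g\ge0$. We have
$$y_{g'}-y_g\ge(q-p)(\bar m_g-\bar m_{g'})\ge\lambda\bar m_g/3,\qquad y_g\le\tfrac32m_{g'},\qquad y_{g'}\le\bar m_g.$$
Also, $y_g$ is the smallest $y$ on its side and $y_{g'}$ is the largest on its side. The fourth and fifth terms of (7) therefore contribute to $F_g-F_{g'}$ at least
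$$L\Big(p^2-\frac{q^2}r\Big)\Big(\frac1{y_g}-\frac1{y_{g'}}\Big)\ge\frac{432}{32}\cdot\frac{2\lambda}{9m_{g'}}=\frac{3\lambda}{m_{g'}}.$$
The first term contributes at least $-\lambda/m_{g'}$. The second contributes a nonnegative amount, and the third cancels. The last contributes at least $-Lu\lambda/(r\bar m_{g'})\ge-\lambda/m_{g'}$, because $u=\ell^{-3}$. The total is at least $\lambda/m_{g'}$, which proves (10).

**Step 2: a barrier.** For a small constant $c_0$, define $\psi(0)=0$ and the increments $\psi'(m)=\psi(m+1)-\psi(m)$ by
$$\psi'(m)=\begin{cases}1-\gamma,&m<N,\\ \min\{3,\ 1+\gamma+c_0(\psi(m)-m)_+/N\},&m\ge N.\end{cases}$$
Then $(1-\gamma)m\le\psi(m)\le3m$ and $\psi(3N)-3N\ge\gamma N$. From there, $\psi(m)-m$ grows by a factor of at least $1+c_0/N$ per step until the slope reaches 3. This happens by $m=CN\log M$, and the slope then stays at 3. Since $\ell\ge C_0\log M$,
$$\psi(m)\ge2.5\,m\qquad\text{for }m\ge cN\ell.\tag{11}$$
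Put $B_{gg'}=m_g-\psi(m_{g'})$. We will show that $B_{gg'}\ge-M^{10}$ for all pairs at all times.

**Step 3: drift near the barrier.** Suppose that $k\ge k_0$, that all pairs satisfy $B\ge-M^{10}$, and that a particular pair has $B_{gg'}\le0$. We claim that
$$\log(\bar J_g/\bar J_{g'})\ge\log\psi'(m_{g'})+3/M.\tag{12}$$

If $m_{g'}<M^{12}$, then $m_g\le3M^{12}$, and (5) gives $z_g\le\sigma$. The left side of (12) is then at least $-C\sigma$. This suffices because $\gamma\ge c\ell\sigma$ and $\gamma\ge M^{-1/2}$.

Now let $m_{g'}\ge M^{12}$, so that $T\ge M^{11}$. The barrier inequalities show that every strong count is at least $\max(m_g,m_{g'})-2\gamma m_{g'}$, and every weak count is at most $m_{g'}+2M^{10}$. Raise the strong counts to at least $\max(m_g,m_{g'})$, and lower the weak counts to at most $m_{g'}$. This changes each count, and each value of (7), by a factor $1\pm C\gamma$. The new vector satisfies the conditions of Step 1.

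Write $D=(m_g-m_{g'})_+\le2m_{g'}$. Using (10) and $F_{g'}\le C/m_{g'}$, we obtain $v_g/v_{g'}\ge(1-C\gamma)(1+cD/m_{g'})$. By (9) and $\eta=\ell\gamma$,
$$z_g\le(1-\vartheta)z_{g'},\qquad \vartheta=c(\eta+D/m_{g'})\le\tfrac12.$$
The derivative of $-\log\bar\Phi(z)$ is at most $1+|z|$ everywhere, and at least $c(1+z)$ for $z\ge0$. Hence (5) gives
$$\log(\bar J_g/\bar J_{g'})\ge(1+z_{g'})(c\vartheta z_{g'}-C\sigma).$$
Since $\vartheta\ge c\ell^2\sigma$, the right side is at least $c\vartheta z_{g'}^2$ when $z_{g'}\ge1/\ell$, and at least $-C\sigma$ in all cases. The second bound proves (12) for $m_{g'}<N$.

For $m_{g'}\ge N$, use the first bound, (8), and $D\ge(\psi(m_{g'})-m_{g'})_+-M^{10}$. They give
$$\log(\bar J_g/\bar J_{g'})\ge c\eta+c\,(\psi(m_{g'})-m_{g'})_+/N.$$
These constants do not depend on $c_0$. Taking $c_0$ small proves (12).

**Step 4: the barrier is never crossed.** Up to episode $k_0$, every $B$ is at least $-3M^9$. Suppose the first violation occurs at episode $k$, for the pair $(g,g')$. Let $k'\ge k_0$ be the smallest index such that $B_{gg'}\le0$ on $[k',k]$. Then $B_{gg'}\ge-3M^9$ at $k'$, and (12) holds on $[k',k)$. Applying (E4) to $J_g$ and to $\psi'(m_{g'})J_{g'}$ gives
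$$\sum_{[k',k)}\big(J_g-\psi'(m_{g'})J_{g'}\big)\ge-2M^2.$$
By Lemma 3, this sum is within $CM^7$ of the change in $B_{gg'}$. Thus $B_{gg'}>-M^{10}$ at $k$, a contradiction.

For $k\ge k_1$, inequality (11) now gives $m_g\ge2.5m_{g'}-M^{10}\ge2m_{g'}$. ∎

### C.6 Proof of Lemma 2

In this proof we condition on the observed history, but not on $\theta$. Only the Bernoulli rewards have a law that depends on $\theta$. The posterior density is therefore proportional to $e^{-U}$, where
$$\partial_iU=n_i(\mu_i-\hat\mu_i)+\partial_iU_0,\qquad \nabla^2U\preceq\Gamma:=\mathrm{diag}(n_i+w^{-2}).$$
The vector $b=(1/n_i)_i$ is fixed given the history. For $t>0$, translation invariance of Lebesgue measure and Taylor's theorem give
$$1=\mathbb E\,e^{U(\theta)-U(\theta+tb)}\ge\mathbb E\exp\big(-t\langle b,\nabla U\rangle-t^2b^\top\Gamma b/2\big).$$
By Chernoff's bound, $\langle b,\nabla U\rangle\ge-2\sqrt{\ell\,b^\top\Gamma b}$ except with probability $e^{-2\ell}\le K^{-2}$. Rearranging and taking a union bound over episodes proves the lemma. ∎

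### C.7 The optimal action at the trap is abandoned

Work on $\mathcal E$, in an episode with $k\ge k_1$ and $t_1\le G\nu$. By Appendix C.4, $c\nu\le n_i\le C\nu$ for all $i$. By Lemma 1, in each gadget with $|\delta_j|\ge3w/\ell$, the strong noisy chain has at least $c\nu$ more samples than the weak one. Using (E1),
$$\begin{aligned}\sum_i\frac{\partial_iU_0}{n_i}&=\frac12\sum_j\Big[\frac{\delta_j}{w^2}\Big(\frac1{n_{j,+}}-\frac1{n_{j,-}}\Big)+\frac{\chi_j}{\ell^2w^2}\Big(\frac1{n_{j,+}}+\frac1{n_{j,-}}\Big)\Big]\\&\le-\frac{c\sum_j|\delta_j|}{\nu w^2}+\frac{CG}{\ell\nu w}\le-\frac{cG}{\nu w}=-cG\ell\epsilon .\end{aligned}$$
The last term of Lemma 2 is at most $C\sqrt{\ell G/\nu}\le G\epsilon$. Consequently,
$$\frac1{2G}\sum_i\hat\mu_i\le\frac12-4\epsilon.\tag{13}$$

Put $m^*=G\nu/\ell$, so that $\sqrt{\beta\ell/m^*}\le C\epsilon/\ell$. Let $I$ be the interval of episodes in which $m^*\le t_1\le G\nu$. By (E5), it begins after $k_1$.

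On $I$, the empirical transition frequencies of action 1 at the trap are $(1\pm C/M)/(2G)$. Moreover, $|\hat\mu_i-\frac12|\le C\ell^{8.5}/\sqrt N$. By (13), the conditional mean of $X_1$ is at most $V_0-3\epsilon$; using the denominator $n+1$ only lowers it. The conditional variance is at most $C\beta/m^*$. Hence (E3) gives
$$X_1\le V_0-2\epsilon\qquad\text{throughout }I.$$
By Lemma 3 and (4), every regular visit to the trap in $I$ with $X_2>V_0-2\epsilon$ therefore plays action 2.

By (3), $X_2\ge V_0-\epsilon$ has conditional probability at least $0.4$. In the part of $I$ where $t_2<m^*$, at most $m^*+1+2M^7$ visits have this property. By (E4), that part contains at most $Cm^*$ visits to the trap in total.

Once $t_2\ge m^*$, all triples of the second clean policy have count at least $m^*/2$. Then (1), (E2) and (E3) give $X_2\ge V_0-\epsilon-C\epsilon/\ell$. In the rest of $I$, action 1 is thus played only in irregular episodes. It follows that $t_1\le Cm^*<G\nu$ in all $K$ episodes.

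By (E4), the trap is visited at least $K^{1-\tau/2}/2$ times. By (E1), every action there other than action 1 has gap at least $\epsilon/2$. The regret averaged over $\theta$ is therefore at least
$$\frac34\cdot\frac\epsilon2\Big(\frac{K^{1-\tau/2}}2-G\nu\Big)\ge cM^{-8}K^{1-\tau/2}.$$
Some fixed $\theta$ attains this bound, which proves (2) and the theorem. ∎

## Appendix D: Proof of Theorem 2

Fix an episode $k$. By the Hoeffding and Bernstein inequalities and a union bound, with probability at least $1-(2K)^{-3}$ the history satisfies, for all $x$ and $s'$,
$$|e^{\pi^*}(x)|\le CH\sqrt{\frac{\ell}{n(x)+1}},\qquad |\hat R(x)-R(x)|+\|\hat P(x)-P(x)\|_1\le C\sqrt{\frac{S\ell}{n(x)+1}},$$
$$\hat P(s'|x)\le\Big(1+\frac1H\Big)P(s'|x)+\frac{CH\ell}{n(x)+1}.$$
Here $\pi^*$ is a fixed deterministic optimal policy. Condition on such a history, and define
$$b(x)=C\sqrt{\frac{\beta\ell}{n(x)+1}},\qquad W(\pi)=\sum_xd^\pi(x)b(x).$$
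All values below are taken at the initial state. By (1), except with conditional probability $(2K)^{-3}$, every policy satisfies
$$|\tilde V^\pi-V^\pi|\le W(\pi).\tag{14}$$

The policy $\pi^*$ uses at most $SH$ triples. By Cauchy–Schwarz,
$$\Big|\sum_xd^{\pi^*}(x)e^{\pi^*}(x)\Big|\le CH\sqrt{SH\ell}\,\Big(\sum_x\frac{d^{\pi^*}(x)^2}{n(x)+1}\Big)^{1/2}\le\mathrm{sd}(\tilde V^{\pi^*}).$$
Hence $\tilde V^{\pi_k}\ge\tilde V^{\pi^*}\ge V^*$ with conditional probability at least $\bar\Phi(1)$.

Call a deterministic policy *unsaturated* if $V^*-V^\pi\le W(\pi)$. By (14), $\pi_k$ is unsaturated with conditional probability at least $0.1$. Let $\bar\pi$ minimize $W$ among unsaturated policies. It is determined by the history, so $W(\bar\pi)\le10\,\mathbb E_kW(\pi_k)$, where $\mathbb E_k$ is the conditional expectation. Under (14), the inequality $\tilde V^{\pi_k}\ge\tilde V^{\bar\pi}$ gives
$$V^*-V^{\pi_k}\le2W(\bar\pi)+W(\pi_k).$$
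The conditional regret is therefore at most $21\,\mathbb E_kW(\pi_k)+HK^{-3}$.

It remains to pass from empirical to true transitions. The remaining width from step $h$ satisfies $W_h=b+\hat PW_{h+1}$ and $0\le W_h\le CH\sqrt{\beta\ell}$. Thus
$$W_h\le b+\Big(1+\frac1H\Big)PW_{h+1}+\frac{CSH^2\ell\sqrt{\beta\ell}}{n+1}.$$
Unrolling this along the true trajectory $x_1,\dots,x_H$ of episode $k$ gives
$$\mathbb E_kW(\pi_k)\le C\sqrt{\beta\ell}\;\mathbb E_k\sum_{h=1}^H\Big(\frac1{\sqrt{n(x_h)+1}}+\frac{SH^2\ell}{n(x_h)+1}\Big).$$
Over all episodes and steps, $\sum(n+1)^{-1/2}\le2H\sqrt{SAK}$ and $\sum(n+1)^{-1}\le CSAH\ell$. The exceptional events contribute at most $2HK^{-2}$ in total. Summing over $k$ proves the theorem. ∎
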